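# Privacy Amplification by Skipping Stragglers: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the skipping scheme of Yakimenka, Weng, Lin, Rosnes, and Kliewer, a token takes noisy gradient steps around a fixed ring and leaves out every straggling node. We ask whether the stragglers also hide which node made which update. The order of the nodes is public and never changes, but the list of updates is the output of a deletion channel. We determine the resulting privacy up to absolute constants, for arbitrary Lipschitz losses and an observer who sees every iterate but no timestamps. With skipping probability $p$, one round turns a small local privacy level $\varepsilon$ into $\Theta((1-p)p^{-1/4}\varepsilon^{3/2})$ for nodes away from the ends of the round, whereas subsampling gives order $(1-p)\varepsilon$. For $R$ rounds, we prove matching bounds on the Rényi leakage of each node to each coalition. In particular, for fixed $p$, the noise required on $n$ nodes is of order $R^{1/3}+\sqrt{R/n}$ instead of $\sqrt R$.

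## I. Introduction

In token-based decentralized learning, a model travels from node to node, and each node applies a noisy gradient step to it. Cyffers and Bellet [2] introduced network differential privacy (NDP) to measure what a participant learns from this process. Their analysis of gradient descent uses amplification by iteration [3], and it has since been extended to general graphs and to $f$-DP [4], [5]. Amplification by iteration requires hidden iterates. If all iterates of a cyclic method are released, the known guarantee is that of composition [6], and the noise must grow as the square root of the number of rounds.

Yakimenka *et al.* [1] studied a ring on which a node is skipped when it misses a timeout. For a fixed ring, their privacy bound charges the full local leakage for each update that a node makes, and they obtain amplification by drawing a new ring in every round. They also remark that skipping resembles subsampling [7].

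Skipping has a second effect. A skipped node leaves no entry in the list of updates, so all later entries move forward by one place. Each straggler therefore blurs the positions of the *other* nodes. Uncertain positions are known to amplify privacy under shuffling [8], [9], random check-ins [10], and imperfect shuffling [11]. These results need users to be able to change places, which never happens on a fixed ring. Markovian participation is analyzed in [12], but there the schedules of different records are independent.

In this work, we determine how much anonymity the stragglers provide. To our knowledge, this question has not been studied. The answer has a simple interpretation. Let $\mu$ be the ratio of the gradient bound to the noise standard deviation. An observer needs about $\mu^{-2}$ updates to learn anything about where the token is. During those updates, the alignment between nodes and updates drifts by about $\sqrt p/\mu$ places, and an update is hidden among that many others. Our contributions are as follows.

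- For one round, we show that the privacy level is $\Theta((1-p)p^{-1/4}\varepsilon^{3/2})$ (Theorem 1). Skipping thus improves the *exponent* of $\varepsilon$, which subsampling does not. Unlike for shuffling, the gain stops growing with the number of nodes.
- For many rounds, we characterize the Rényi leakage of every node to every coalition, with no logarithmic gap between the bounds (Theorem 2). The required noise grows as the cube root of the number of rounds (Corollary 1).
- The upper bounds need neither convexity nor smoothness, and they leave the algorithm of [1] unchanged. They also improve the order of its NDP guarantee for the worst pair of nodes when skipping is frequent (Section IV-B).

The main difficulty in the upper bounds is adaptivity. Later nodes know their own place on the ring, and their gradients can repeat information about earlier updates. We handle this by a martingale estimate for weakly observed Markov chains (Lemma 2).

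In the lower bounds, the data of the other nodes serve as synchronization markers, an idea taken from watermark codes [13]. Complex exponentials [14], [15] and coarse-to-fine alignment [16] are standard in trace reconstruction, and our dyadic frequencies follow phase estimation [17].

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, $\log$ for the natural logarithm, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. In hypotheses, $C$ is sufficiently large and $c$ is sufficiently small. The relation $a\asymp b$ means $cb\le a\le Cb$. The Rényi divergence of order $\alpha>1$ is
$$\mathscr D_\alpha(P'\|P)=\frac1{\alpha-1}\log\mathbb E_P\Bigl[\Bigl(\frac{\mathrm dP'}{\mathrm dP}\Bigr)^\alpha\Bigr].$$

### B. Definitions and Assumptions

There are $n\ge2$ nodes. Node $v\in[n]$ has a dataset $\mathcal D_v$ and a loss $f_v(\tau;\mathcal D_v)$ on a closed convex set $\mathcal W\subseteq\mathbb R^d$. We write $\mathcal D\sim_u\mathcal D'$ if two collections of datasets differ only at node $u$.

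**Assumption 1.** Every (sub)gradient $\nabla f_v(\tau;\mathcal D_v)$ has Euclidean norm at most $k$.

Only this bound is used, so clipped gradients are covered too.

**Assumption 2.** The computation times are i.i.d. and independent of the data and of the noise.

### C. System Model

We consider the Skip-Ring scheme of [1] with $R$ rounds. Hop $s\in[nR]$ visits the node congruent to $s$ modulo $n$. The hop is *active* if the node meets the timeout, and otherwise the node forwards the token unchanged. The indicators $B_s$ of the active hops are i.i.d. with mean $q=1-p>0$.

Let $H_s=B_1+\dots+B_s$ be the update counter, let $H=H_{nR}$, and let $S_1<\dots<S_H$ be the active hops. If $v$ is the node visited at hop $S_t$, the $t$-th *report* and iterate are
$$Y_t=\sigma^{-1}\nabla f_v(\tau_{t-1};\mathcal D_v)+\nu_t,\qquad \tau_t=\Pi_{\mathcal W}(\tau_{t-1}-\eta_t\sigma Y_t).$$
Here $\tau_0$ is fixed, $\Pi_{\mathcal W}$ is the Euclidean projection, and the $\nu_t\sim\mathcal N(0,I_d)$ are independent. As in [1, Alg. 1], the learning rate $\eta_t>0$ is indexed by the update counter and not by the hop.

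We put $\mu=k/\sigma$ and assume $\mu\le1$. The calibration of [1] to a local privacy level $(\varepsilon,\delta)$ reads
$$\varepsilon=\mu\sqrt{8\log(1.25/\delta)}.\tag{1}$$

### D. Network Differential Privacy With Public Iterates

Fix a node $u$ and a possibly empty coalition $\mathcal C\subseteq[n]\setminus\{u\}$. The *cuts* are $0$, $nR$, and the numbers $s-1$ and $s$ for each hop $s$ that visits $\mathcal C$.

**Definition 1.** The *extended view* $\mathcal O(\mathcal D)$ consists of all reports $(Y_1,\dots,Y_H)$ and the counters $H_x$ at all cuts $x$. Given $\delta$, the *privacy level* $\varepsilon_{\rm skip}$ is the least $\varepsilon'\ge0$ such that
$$\Pr[\mathcal O(\mathcal D)\in\mathcal E]\le e^{\varepsilon'}\Pr[\mathcal O(\mathcal D')\in\mathcal E]+\delta$$
for all losses satisfying Assumption 1, all $\mathcal D\sim_u\mathcal D'$, and all events $\mathcal E$.

The messages sent and received by the coalition are a function of $\mathcal O(\mathcal D)$, so upper bounds for the extended view imply NDP. For $\mathcal C=\emptyset$, we recover central differential privacy with all iterates released. If $\mathcal W=\mathbb R^d$, the iterates and the reports determine each other. As in [1], the view contains no timestamps.

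Let $\mathcal U=\{u,u+n,\dots,u+(R-1)n\}$ be the hops of $u$. Each $s\in\mathcal U$ lies in a *segment* $x<s\le x'$ between consecutive cuts. Define
$$m_s=\min\{s-1-x,\;x'-s\},\qquad n_s=\min\{n,\;x'-x\}.$$
Thus $m_s$ hops separate $s$ from the nearest place where the observer knows the counter.

## III. Privacy Analysis

We begin with a single round. Assumptions 1 and 2 hold throughout.

**Theorem 1.** Let $R=1$ and $0<\delta\le1/4$, and let $\varepsilon$ be given by (1). Assume $C\varepsilon^2\log(1/\delta)\le p<1$, and put
$$\varepsilon_\star=\frac{1-p}{p^{1/4}}\,\varepsilon^{3/2}.$$

1. If $qm_u\ge\varepsilon^{-2}$, then $\varepsilon_{\rm skip}\le C\varepsilon_\star$.
2. If $qm_u\ge C\varepsilon^{-2}\log^6n$, $d\ge2\log_2n+3$, and $\delta\le c\varepsilon_\star^6$, then $\varepsilon_{\rm skip}\ge c\varepsilon_\star$, already for linear losses.

*Proof:* See Appendices A-C and B-B. ∎

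For fixed $p$, both conditions on $\delta$ hold between an exponentially small and a polynomially small function of $\varepsilon$. The next theorem also covers nodes close to a cut, short rings, and all $0\le p<1$.

**Theorem 2.** Define
$$\Gamma=\sum_{s\in\mathcal U}\left(\frac q{n_s}+\frac{q^2}{\sqrt{1+p\min\{qm_s,\;\mu^{-2}\}}}\right).$$

1. For all $\mathcal D\sim_u\mathcal D'$ and $1<\alpha\le2\min\{1/\mu,\sqrt n\}$,
$$\mathscr D_\alpha(\mathcal O(\mathcal D')\|\mathcal O(\mathcal D))\le C\alpha\mu^2\Gamma.$$
2. If $qnR\ge C\mu^{-2}\log^6n$ and $d\ge2\log_2n+3$, there are linear losses and datasets $\mathcal D\sim_u\mathcal D'$ such that, for all $\alpha>1$,
$$\mathscr D_\alpha(\mathcal O(\mathcal D')\|\mathcal O(\mathcal D))\ge c\alpha\mu^2\Gamma.$$

*Proof:* See Appendices A-D and B-C. ∎

By [18, Prop. 3], the first part gives $\varepsilon_{\rm skip}\le C\alpha\mu^2\Gamma+\log(1/\delta)/(\alpha-1)$.

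**Remark 1.** Both upper bounds also hold for pure local privacy. Suppose that all nodes apply a common $\mu$-differentially private local randomizer, which may depend on the earlier reports. Then the first parts of both theorems hold, with $\varepsilon$ defined by (1). Appendix A treats the two cases together.

**Remark 2.** The gain requires that a straggler leave no trace. If every straggler makes a noise-only dummy update, then report $s$ belongs to hop $s$, and the proof of Lemma 6 gives a leakage of at least $\alpha\mu^2q^2R/8$. Adding this noise therefore *harms* privacy on a long ring when $\mu\ll\sqrt p$. If timestamps reveal which hops are active, the same proof gives $\alpha\mu^2qR/8$.

## IV. Comparisons

### A. Noise Versus the Number of Rounds

**Corollary 1.** Let $\mathcal C=\emptyset$. If $qnR\ge\mu^{-2}$, then
$$\max_u\Gamma\asymp q^2+qR\left(\frac1n+q\min\Bigl\{1,\frac\mu{\sqrt p}\Bigr\}\right).\tag{2}$$
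Now fix $p\in(0,1)$, an order $\alpha>1$, and a positive target for $\mathscr D_\alpha$. For all large $n$ and $R$ and for $d\ge2\log_2n+3$, the least noise that meets the target for every node is
$$\sigma=\Theta\bigl(k\,(R^{1/3}+\sqrt{R/n})\bigr).$$

*Proof:* We use $\phi$, $M$, and (3) from Appendix A-A. We have $n_s=n$ and $\phi(M)\asymp\min\{1,\mu/\sqrt p\}$. Also,
$$\sum_{s\in\mathcal U}\phi(m_s)\le2+4R\phi(nR)\le2+4R\phi(M),$$
and this sum is at least $1$ for $u=1$. This proves (2).

Next, take $\mu=\lambda/(R^{1/3}+\sqrt{R/n})$ with $\lambda$ fixed. The hypotheses of Theorem 2 hold for large $n$ and $R$. By (2), $\mu^2\max_u\Gamma$ lies between $\min\{\lambda^2,\lambda^3\}$ and $\max\{\lambda^2,\lambda^3\}$, up to factors depending on $p$. A small $\lambda$ therefore meets the target, and a large $\lambda$ does not. Any smaller $\sigma$ also fails, since the linear losses can be scaled down. ∎

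Composition requires $\sigma$ of order $k\sqrt R$, and subsampling at a fixed rate changes only the constant.

### B. Network Differential Privacy

For a single observing node, all hops of $u$ but at most one have $n_s=n-1$. Theorem 2 thus bounds the leakage for every pair of nodes by
$$C\alpha\mu^2\bigl(q+qR/n+q^2R\bigr).$$
The proof of [1, Thm. 2] gives $2\alpha\mu^2\tilde h$ with $\tilde h\ge qR$, under convexity and smoothness. The new bound is smaller by a factor of order $q+1/n+1/R$ and needs neither assumption. For smooth convex losses and distant nodes, amplification by iteration can be stronger for the ordinary view, but it does not apply to the extended view.

### C. Privacy Versus Latency

A run makes $qnR$ updates on average. By (2), the long-run leakage per update is of order
$$\frac{\alpha\mu^2}{n^2}\Bigl(1+qn\min\{1,\mu/\sqrt p\}\Bigr).$$
The prefactor is the usual rate for drawing a secret uniform node in each step [19]. The fixed ring attains that rate exactly when $qn\min\{1,\mu/\sqrt p\}=O(1)$.

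For exponential computation times with mean $1$ and communication latency $\chi\le1/2$, the mean time per update is $1+\chi/q$ [1, Lem. 2]. Latency alone then favors never skipping. Choosing $q=\chi$ at most doubles this time, and it multiplies the leakage per update by $O(\chi\mu+1/n)$.

## V. Conclusion and Future Work

Stragglers make a fixed ring partly anonymous, and we have determined the size of this effect up to absolute constants. The constants are not optimized, so the results are scaling laws and do not give a numerical accountant. The lower bounds concern the extended view and use logarithmic dimension. Sharp constants, coarse timestamps, and correlated stragglers are left for future work.

## Appendix A: Proofs of the Upper Bounds

### A. Notation

Put $M=1/(q\mu^2)\ge1$ and $\phi(x)=(1+pqx)^{-1/2}$. The summand of $\Gamma$ is then $q/n_s+q^2\phi(\min\{m_s,M\})$. For $m\ge1$, $x>0$, and $0<\lambda\le1$,
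$$\phi(m-1)\le2\phi(m),\qquad \phi(\lambda x)\le\lambda^{-1/2}\phi(x),\qquad \sum_{i=1}^K\phi(ix)\le2K\phi(Kx).\tag{3}$$

Adding cuts can only help the observer. We will add deterministic cuts and call the resulting segments *blocks*. The refined view is the list of block outputs, each consisting of the number of updates in the block and their reports. Given the earlier outputs, a block without a hop of $u$ has the same law under both datasets.

When analyzing one block, we fix all earlier outputs and renumber its hops as $1,\dots,N$. The symbols $\mathcal U$, $H_z$, $H$, and $S_t$ then refer to this block. Its output has law $P$ under $\mathcal D$ and $P'$ under $\mathcal D'$. The count $H$ has the same law in both cases, and $P_h,P_h'$ denote the laws given $H=h$.

Given $H=h$, the active hops form a uniform $h$-subset of $[N]$. With $S_{h+1}=N+1$, the sequence $(S_t)$ is a Markov chain. Under this conditioning, define
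$$\gamma_t=\mathbb E\sum_{j<t}\Pr(S_j\in\mathcal U\mid S_t)^2,\qquad t\in[h+1].$$

### B. Preliminaries

We use the following published results.

- **(F1)** The Ornstein–Uhlenbeck operator with correlation $(\rho-1)^{-1/2}$ is a contraction from Gaussian $L^2$ to $L^\rho$, for $\rho\ge2$ [20].
- **(F2)** If $\mathbb E\xi=0$, $x\in\mathbb R$, and $\rho\ge2$, then $\|x+\xi\|_\rho^2\le x^2+(\rho-1)\|\xi\|_\rho^2$ [21].
- **(F3)** If $|\log(\mathrm dQ/\mathrm dQ')|\le\mu$, then $\mathscr D_a(Q\|Q')\le a\mu^2/2$ for all $a>1$ [22].
- **(F4)** A log-concave law on $\mathbb Z$ with variance $v>0$ has no atom larger than $v^{-1/2}$ [23].
- **(F5)** The mean of a convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement [24, Thm. 4].
- **(F6)** Rényi divergence bounds add under adaptive composition [18, Prop. 1].

Fix the earlier reports. Call a law $Q$ *admissible* if it is the law of the next report for some node and dataset. Let the reference law $Q_0$ be $\mathcal N(0,I_d)$ or, in the setting of Remark 1, the law for node $1$ under $\mathcal D$. Write $\ell=\mathrm dQ/\mathrm dQ_0$. A direct Gaussian computation, or (F3), gives
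$$\mathbb E_{Q_0}\ell^a\le e^{a(a-1)\mu^2/2}\quad(a\le0),\qquad \mathscr D_a(Q\|Q')\le2a\mu^2\quad(a>1)\tag{4}$$
for admissible $Q,Q'$.

**Lemma 1.** Let $\rho\ge2$ and $\rho\mu^2\le8$. There is $\theta\le C\rho\mu^2$ such that, for all admissible densities $\ell_i$ and real $x,b_i$,
$$\Bigl\|x+\sum_ib_i(\ell_i-1)\Bigr\|_{L^\rho(Q_0)}^2\le x^2+\theta\Bigl(\sum_i|b_i|\Bigr)^2.$$

*Proof:* In the Gaussian case, let $\ell_g$ be the density of $\mathcal N(g,I_d)$ with respect to $Q_0$. The operator in (F1) maps $\ell_{g\sqrt{\rho-1}}$ to $\ell_g$. The function $\ell_{g\sqrt{\rho-1}}-1$ is centered and has second moment at most $\theta=e^{(\rho-1)\mu^2}-1$. The claim follows from (F1) and the triangle inequality. In the pure case, use (F2) and $|\ell_i-1|\le e^\mu-1$. ∎

The next lemma reduces the leakage of a short block to properties of the skipping process alone.

**Lemma 2.** Let $r\ge2$, $r\mu^2\le4$, and $X=\mathrm dP_h'/\mathrm dP_h-1$. Then
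$$\|X\|_{L^r(P_h)}^2\le Cr\mu^2e^{Cr\mu^2h}\,\Xi(h),\qquad \Xi(h)=\gamma_{h+1}+r\mu^2\sum_{t\le h}\gamma_t.$$
If $|\mathcal U|=1$, the bound also holds with $(h/N)^2$ in place of $\Xi(h)$.

*Proof:* Draw $h$ reports from the reference laws, independently of $S=(S_t)$. We write $\mathbb E_0$ for expectation over these reports and $\|\cdot\|$ for the corresponding $L^{2r}$ norm. We write $\mathbb E_S$ for expectation over $S$ with the reports held fixed. Take $\theta$ from Lemma 1 with $\rho=2r$.

Suppose that $X_j=X_{j-1}+\sum_ib_{j,i}(\ell_{j,i}-1)$ with $X_0=0$. Here the $\ell_{j,i}$ are admissible densities evaluated at report $j$, and the weights $b_{j,i}$ depend only on earlier reports. Applying Lemma 1 conditionally, and then the triangle inequality in $L^r$, gives
$$\|X_j\|^2\le\|X_{j-1}\|^2+\theta\Bigl\|\sum_i|b_{j,i}|\Bigr\|^2.\tag{5}$$

Let $\ell_j(s)$ and $\ell_j'(s)$ be the densities of report $j$ if it is made at hop $s$, under $\mathcal D$ and $\mathcal D'$. They agree for $s\notin\mathcal U$. Put $\Lambda_t=\prod_{j\le t}\ell_j(S_j)$, and define $\Lambda_t'$ likewise. The densities of $P_h$ and $P_h'$ are $Z=\mathbb E_S\Lambda_h$ and $Z'=\mathbb E_S\Lambda_h'$. For fixed $S$, Lemma 1 and successive conditioning give $\|\Lambda_t'\|\le\lambda:=(1+\theta)^{h/2}$.

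Define
$$\Delta_t(z)=\mathbb E_S[\Lambda_{t-1}'-\Lambda_{t-1}\mid S_t=z],\qquad a_t(z)=\|\Delta_t(z)\|,\qquad A_t=\mathbb E\,a_t(S_t)^2.$$
Then $A_{h+1}=\|Z'-Z\|^2$. The $j$-th increment of $\Lambda'-\Lambda$ is
$$(\Lambda_{j-1}'-\Lambda_{j-1})(\ell_j(S_j)-1)+\Lambda_{j-1}'\bigl(\ell_j'(S_j)-\ell_j(S_j)\bigr).$$
Given $S_j$, the earlier states are independent of $S_t$ for $t>j$. Hence
$$\Delta_t(z)=\sum_{j<t}\sum_s\Pr(S_j=s\mid S_t=z)\Bigl\{\Delta_j(s)(\ell_j(s)-1)+\mathbf 1_{s\in\mathcal U}\,\mathbb E_S[\Lambda_{j-1}'\mid S_j=s]\,(\ell_j'(s)-\ell_j(s))\Bigr\}.$$
For fixed $t$ and $z$, this sum over $j$ has the form required for (5). Therefore
$$a_t(z)^2\le\theta\sum_{j<t}\Bigl(\mathbb E[a_j(S_j)\mid S_t=z]+2\lambda\Pr(S_j\in\mathcal U\mid S_t=z)\Bigr)^2.$$
Averaging over $z$ and using Jensen's inequality, we get
$$A_t\le2\theta\sum_{j<t}A_j+8\theta\lambda^2\gamma_t.$$
By induction, $\sum_{t\le h}A_t\le8\theta\lambda^2(1+2\theta)^h\sum_{t\le h}\gamma_t$. It follows that
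$$\|Z'-Z\|^2\le16\theta e^{3\theta h}\Bigl(\gamma_{h+1}+\theta\sum_{t\le h}\gamma_t\Bigr).$$

If $|\mathcal U|=1$, then $\Lambda_h'-\Lambda_h$ vanishes unless the hop of $u$ is active, which has probability $h/N$. In that case the two products differ in one factor, so $\|\Lambda_h'-\Lambda_h\|\le2\sqrt\theta\,\lambda$. Thus we also have $\|Z'-Z\|\le2\sqrt\theta\,\lambda h/N$.

Finally, Jensen's inequality and (4) give $\mathbb E_0Z^{2-2r}\le e^{2r^2\mu^2h}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{P_h}|X|^r=\mathbb E_0\bigl[|Z'-Z|^rZ^{1-r}\bigr]\le\|Z'-Z\|^re^{r^2\mu^2h},$$
which proves both claims. ∎

To evaluate $\Xi$, let $\varpi_j(s)$ be the probability that $s$ is the $j$-th smallest element of a uniform $y$-subset of $[z]$. Put
$$F_s(z,y)=\sum_j\varpi_j(s)^2,\qquad F(z,y)=\sum_j\Bigl(\sum_{s\in\mathcal U}\varpi_j(s)\Bigr)^2.$$
Given $S_t=z+1$, the earlier active hops form a uniform $(t-1)$-subset of $[z]$. Thus
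$$\gamma_{h+1}=F(N,h),\qquad \sum_{t\le h}\gamma_t=\sum_{z=1}^{N-1}\mathbb E[B_{z+1}F(z,H_z)\mid H=h].\tag{6}$$

**Lemma 3.** (a) $F(z,y)\le\sum_{s\in\mathcal U\cap[z]}\bigl(\frac{2y}{nz}+4F_s(z,y)\bigr)$.

(b) Let $Y\in\{0,\dots,z\}$ have mean $\bar qz$ and variance at most $\bar p\bar qz$, where $\bar p=1-\bar q$. Let $\bar\phi(x)=(1+\bar p\bar qx)^{-1/2}$. Then, for $s\in[z]$,
$$\mathbb EF_s(z,Y)\le C\bigl(\bar q/z+\bar q^2\bar\phi(s-1)+\bar q^2\bar\phi(z-s)\bigr).$$

*Proof:* (a) The law $\varpi_j(s)\propto\binom{s-1}{j-1}\binom{z-s}{y-j}$ is log-concave in $s$, hence unimodal. Set aside the nearest point of $\mathcal U$ on each side of the mode. At any other point of $\mathcal U$, $\varpi_j$ is at most its average over the $n$ consecutive integers that start there and run toward the mode. These sets are disjoint.

So $x_j=\sum_{s\in\mathcal U}\varpi_j(s)$ satisfies $x_j\le1/n+2\max_{s\in\mathcal U}\varpi_j(s)$. Multiplying by $x_j$ and using $2ab\le a^2/2+2b^2$ gives
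$$x_j^2\le2x_j/n+4\sum_{s\in\mathcal U}\varpi_j(s)^2.$$
Now sum over $j$, using $\sum_j\varpi_j(s)=y/z$ for $s\in[z]$.

(b) Given that $s$ belongs to the subset, the number $I$ of smaller elements is hypergeometric, and
$$F_s(z,y)=(y/z)^2\sum_i\Pr(I=i)^2.$$
In particular, $\mathbb EF_s(z,Y)\le\bar q^2+\bar q/z$. This suffices if $v:=\bar p\bar q\min\{s-1,z-s\}\le4$.

Let $v>4$. The event $|Y-\bar qz|>\bar p\bar qz/2$ has probability at most $4/v$. Since $(Y/z)^2\le2\bar q^2+2(Y/z-\bar q)^2$, it contributes at most $8\bar q^2/v+2\bar q/z$. Every other value $y$ satisfies $y\le3\bar qz/2$, $y-1\ge\bar qz/4$, and $z-y\ge\bar pz/2$. Hence
$$\operatorname{Var}I\ge\frac{(y-1)(z-y)}{(z-1)^2}\cdot\frac{(s-1)(z-s)}{z-1}\ge\frac v{16}.$$
Hypergeometric laws are log-concave, so (F4) gives $F_s(z,y)\le9\bar q^2/\sqrt v$. ∎

### C. Proof of Theorem 1, Part 1

Put $r=\log(2/\delta)\ge2$, so that $r\mu^2\asymp\varepsilon^2$. The hypothesis on $p$ makes $\varepsilon$ smaller than any prescribed absolute constant, and it gives $\varepsilon_\star\le q\varepsilon$.

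Let $m=\lceil1/(q\varepsilon^2)\rceil\le m_u$. Add cuts so that $u$ is the middle hop of a block of length $N=2m+1$. Then $2\le qN\varepsilon^2\le5$. By Bernstein's inequality,
$$\Pr(|H-qN|>pqN/2)\le2e^{-p/(5\varepsilon^2)}\le\delta/2.$$

Fix $h$ with $|h-qN|\le pqN/2$. Both $h/N$ and $(h-1)/(N-1)$ lie in $[q/4,3q/2]$ and are at most $1-p/2$. Given $H=h$ and $B_{z+1}=1$, the counter $H_z$ is hypergeometric. It satisfies the hypothesis of Lemma 3(b) with $\bar q=(h-1)/(N-1)$. The constant $Y=h$ satisfies that hypothesis with $z=N$ and $\bar q=h/N$.

Here $F=F_{m+1}$, which vanishes for $z\le m$. For $z>m$, we have $q/z\le Cq^2\phi(m)$ because $qm\ge1$. Thus (6), Lemma 3(b), and (3) give
$$\gamma_{h+1}\le Cq^2\phi(m),\qquad \sum_{t\le h}\gamma_t\le Cq^3m\,\phi(m).$$
Since $r\mu^2qm\le C$ and $\phi(m)\le\varepsilon/\sqrt p$, we obtain $\Xi(h)\le Cq^2\varepsilon/\sqrt p$. Also $r\mu^2h\le C$, so Lemma 2 yields $\|X\|_{L^r(P_h)}\le C_1\varepsilon_\star$ for an absolute constant $C_1$.

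By Markov's inequality, $P_h(|X|>eC_1\varepsilon_\star)\le e^{-r}=\delta/2$. The likelihood ratio of the whole refined view equals that of this block. Under $\mathcal D$, it is therefore at least $1-eC_1\varepsilon_\star\ge e^{-2eC_1\varepsilon_\star}$ with probability at least $1-\delta$. This gives $\varepsilon_{\rm skip}\le2eC_1\varepsilon_\star$. ∎

### D. Proof of Theorem 2, Part 1

By monotonicity in $\alpha$, we may assume $2\le\alpha\le2\min\{1/\mu,\sqrt n\}$.

**Lemma 4.** Consider a block with $N\le3M$ for which $|\mathcal U|=1$ or $\min\mathcal U\ge n/2$. Then
$$\mathscr D_\alpha(P'\|P)\le C\alpha\mu^2\sum_{s\in\mathcal U}\beta_s,\qquad \beta_s=\frac q{\min\{n,N\}}+q^2\phi(s-1)+q^2\phi(N-s).$$

*Proof:* Since $\mathbb E_{P_h}X=0$, Taylor's theorem and the Cauchy–Schwarz inequality give
$$\mathbb E_{P_h}(1+X)^\alpha\le1+\frac{\alpha(\alpha-1)}2\|X\|_{L^4(P_h)}^2\bigl(1+\mathbb E_{P_h}(1+X)^{2\alpha}\bigr)^{1/2}.$$
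Revealing the active hops and using (4) and (F6), we get
$$\mathbb E_{P_h}(1+X)^{2\alpha}\le\mathbb E\Bigl[\exp\Bigl(8\alpha^2\mu^2\sum_{s\in\mathcal U}B_s\Bigr)\Bigm|H=h\Bigr].$$
If $|\mathcal U|=1$, this is at most $e^{32}$. Otherwise $|\mathcal U|/N\le2/n$, and (F5) bounds it by
$$\Bigl(1+\frac2n(e^{8\alpha^2\mu^2}-1)\Bigr)^h\le e^{C\mu^2h}.$$
Lemma 2 with $r=4$, averaging over $h$, and $\log(1+x)\le x$ now give
$$\mathscr D_\alpha(P'\|P)\le C\alpha\mu^2\,\mathbb E[e^{\lambda H}\Xi(H)],\qquad\lambda=C\mu^2.$$

The last expectation equals $(p+qe^\lambda)^N\,\tilde{\mathbb E}\,\Xi(H)$. Under $\tilde{\mathbb E}$, hops are independently active with probability $\tilde q=qe^\lambda/(p+qe^\lambda)$. The prefactor is at most $C$, since $qN\mu^2\le3$. Moreover, $\tilde q\asymp q$ and $1-\tilde q\asymp p$, and the law of the active hops given $H$ is unchanged.

Suppose first that $\mathcal U=\{s\}$ and $qs\le1$. We use the second form of Lemma 2 and find
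$$\tilde{\mathbb E}(H/N)^2\le C(q^2+q/N)\le C\beta_s.$$

In all other cases, each $s\in\mathcal U$ satisfies $s\ge n/2$ or $qs>1$. Either condition implies $q/s\le C\beta_s$. Lemma 3 then gives
$$\tilde{\mathbb E}F(z,H_z)\le C\sum_{s\in\mathcal U\cap[z]}\bigl(\beta_s+q^2\phi(z-s)\bigr).$$
By (6),
$$\tilde{\mathbb E}\,\Xi(H)=\tilde{\mathbb E}F(N,H)+4\mu^2\tilde q\sum_{z<N}\tilde{\mathbb E}F(z,H_z).$$
By (3), $\sum_{z=s}^{N-1}\phi(z-s)\le CN\phi(N-s)$. Since $qN\mu^2\le3$, the last display is at most $C\sum_s\beta_s$. ∎

By (F6), it remains to choose blocks for which the $\beta_s$ sum to at most $C\Gamma$.

*Case 1: $\mathcal C\ne\emptyset$ or $n\ge M$.* Put $m=\lfloor(M-1)/2\rfloor$, so that $m+1\ge M/3$. Give each hop $s$ of $u$ the block of all hops in its segment within distance $m$ of $s$. These blocks are disjoint, because they lie in different segments or because $2m+1\le n$. Each has length between $\min\{m+1,n_s\}$ and $M$. Hence
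$$\beta_s\le\frac q{n_s}+\frac{3q}M+2q^2\phi(\min\{m_s,m\}).$$
We have $q/M=q^2\mu^2\le2q^2\phi(M)$ and $\phi(m)\le C\phi(M)$, so the sum is at most $C\Gamma$.

*Case 2: $\mathcal C=\emptyset$ and $n<M$.* Put $K=\lceil M/n\rceil$. Let the first hop of $u$ form a group by itself. Split the others into consecutive groups of $K$, the last possibly smaller. Between two groups, add a cut $\lfloor n/2\rfloor$ hops after the last hop of the earlier group. Every block has length between $n/2$ and $3M$ and satisfies the hypothesis of Lemma 4. The first term of each $\beta_s$ is at most $2q/n$.

Consider the $\phi$-terms belonging to one end of a block whose group has $K'$ hops. If that end is $0$ or $nR$, the term of hop $s$ is at most $q^2\phi(m_s)$. If it is an added cut, the $i$-th nearest hop of $u$ is separated from it by at least $in/2-1$ hops. By (3), these terms sum to at most $Cq^2K'\phi(K'n)$.

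If $K'=K$, then $\phi(K'n)\le\phi(M)$. Otherwise, the group is the first or the last one. Each of its hops then has $m_s\le K'n$, so $\phi(K'n)\le\phi(m_s)$. The total is again at most $C\Gamma$. ∎

## Appendix B: Proofs of the Lower Bounds

### A. Synchronization Markers

Let $r\ge1$ with $r\mu^2\le1$, and put
$$L=\lceil1/(r\mu^2)\rceil,\qquad w=\lceil\sqrt{1+pL}\,\rceil.$$
Assume $qn\ge w$, and let $J=\lfloor\log_2(qn/w)\rfloor$. For $l=0,\dots,J$, define
$$\omega_l=\frac{2\pi2^{J-l}}n,\qquad a_l=\frac\mu{2(l+1)},\qquad L_l=(l+1)^6L,\qquad \kappa_l=2(l+1).$$
Then $w/q\le n2^{-J}<2w/q$ and $\omega_l\le2\pi2^{-l}q/w$. Put $L_*=2L_J\ge w$.

Identify $2J+3$ coordinates of $\mathbb R^d$ with $\mathbb R\times\mathbb C^{J+1}$. We call the real coordinate the *signal* and the complex ones the *markers*. Under $\mathcal D$, node $v$ has the linear loss with
$$\sigma^{-1}\nabla f_v=\bigl(0,\;a_0e^{\mathrm i\omega_0v},\dots,a_Je^{\mathrm i\omega_Jv}\bigr).$$
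Under $\mathcal D'$, the signal coordinate of node $u$ is changed to $\mu/2$. Assumption 1 holds because $\sum_la_l^2<\mu^2/2$. We write $Y_t^{\rm sig}$ and $Y_t^{(l)}$ for the coordinates of a report.

The following score measures whether the reports after position $t$ look as if they followed node $u$. For $t\le H-L_*$, let
$$W_t=\exp\left(\sum_{l=0}^J\frac{\kappa_l}{L_l}\sum_{j=1}^{L_l}\Bigl(\operatorname{Re}\frac{Y_{t+j}^{(l)}e^{-\mathrm i\omega_l(u+j/q)}}{a_l}-1\Bigr)-\frac V2\right),\qquad V=\sum_{l=0}^J\frac{\kappa_l^2}{a_l^2L_l}\le27r.$$
Set $W_t=0$ for larger $t$.

Extend the sequence $(B_s)$ beyond $nR$ by independent copies. For a given hop $s$, let $G_j$ be the distance to the $j$-th active hop after it, with $G_0=0$. The sequence $G$ has i.i.d. geometric increments of mean $1/q$. It is independent of $B_s$, and its law does not depend on $s$.

Condition on all $B_s$ and suppose that $S_t=s$. Then
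$$W_t=\mathbf 1_{s+G_{L_*}\le nR}\;\Psi(s-u,G)\;e^{\sqrt V\xi-V/2},\tag{7}$$
where $\xi$ is standard normal and
$$\Psi(x,G)=\exp\Bigl(-\sum_{l=0}^J\frac{\kappa_l}{L_l}\sum_{j=1}^{L_l}\bigl[1-\cos\bigl(\omega_l(x+G_j-j/q)\bigr)\bigr]\Bigr).$$
The function $\Psi$ takes values in $(0,1]$ and has period $n$ in $x$.

**Lemma 5.** There is an absolute constant $c_0>0$ such that:

(a) $\sum_{x\bmod n}\|\Psi(x,G)\|_2\le Cw/q$;

(b) $\mathbb E\,\Psi(-G_i,G)\ge c_0$ for $0\le i\le w$.

*Proof:* The centered variable $qG_1-1$ has variance $p$ and fourth moment $p(1+7p+p^2)\le9p$. Thus $\mathbb E(qG_j-j)^4\le9pj+3p^2j^2$, and
$$\|\omega_l(G_j-j/q)\|_4\le C2^{-l}(l+1)^3\qquad(j\le L_l).\tag{8}$$

(a) Choose representatives with $|x|\le n/2$. At most $2w/q$ of them satisfy $|x|\le n2^{-J-2}$, and each contributes at most $1$. Every other $x$ satisfies $\pi/2<\omega_l|x|\le\pi$ for some $l\in\{0,\dots,J\}$. At most $2^{l+1}w/q$ values of $x$ belong to a given $l$.

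For such $x$, we have $\cos(\omega_l(x+y))\le\omega_l|y|$ for all $y$. Hence $\Psi(x,G)\le e^{-(l+1)}$ unless the average of $\omega_l|G_j-j/q|$ over $j\le L_l$ exceeds $1/2$. By (8) and Markov's inequality,
$$\|\Psi(x,G)\|_2\le e^{-(l+1)}+C4^{-l}(l+1)^6.$$
These bounds remain summable in $l$ after multiplication by $2^{l+1}$.

(b) We have $\mathbb E\,\omega_lG_i\le2\pi2^{-l}$. Using $1-\cos y\le|y|$, (8), and Jensen's inequality, we get
$$\mathbb E\,\Psi(-G_i,G)\ge\exp\Bigl(-C\sum_{l\ge0}2^{-l}(l+1)^4\Bigr).\qquad∎$$

### B. Proof of Theorem 1, Part 2

Take $r=1+\frac1{60}\log(1/\delta)$. Then $r\mu^2\asymp\varepsilon^2$, $r\mu^2\le1$, and $w\le C\sqrt p/\varepsilon$. The hypothesis on $m_u$ ensures that $qn\ge w$ and
$$\Pr(G_{L_*}>m_u)\le\frac{L_*}{qm_u}\le\frac{c_0}2.$$
With $b=\sqrt{r/w}$, consider the statistic
$$\Phi=\sum_{t\le H-L_*}W_t\exp\Bigl(b\sum_{i=1}^wY_{t+i}^{\rm sig}-\frac r2\Bigr).$$
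Let $\mathbb E$ and $\mathbb E'$ refer to $\mathcal D$ and $\mathcal D'$.

Given the active hops, the exponential factor is independent of $W_t$. Its mean is $1$, unless the dataset is $\mathcal D'$ and $u\in\{S_{t+1},\dots,S_{t+w}\}$. In that case its mean is $e^{b\mu/2}$. Index the sum by $s=S_t$. By (7) and Lemma 5(a),
$$\mathbb E\Phi\le q\sum_{s=1}^n\mathbb E\,\Psi(s-u,G)\le Cw.$$
Similarly,
$$\mathbb E'\Phi-\mathbb E\Phi=(e^{b\mu/2}-1)\,q\sum_{i=1}^w\mathbb E\sum_{s=1}^n\mathbf 1_{s+G_i=u}\,\mathbf 1_{s+G_{L_*}\le n}\,\Psi(s-u,G).$$
If $G_{L_*}\le m_u$, the inner sum equals $\Psi(-G_i,G)$. Lemma 5(b) and $\Psi\le1$ therefore give
$$\mathbb E'\Phi-\mathbb E\Phi\ge c_0b\mu qw/4\ge cw\varepsilon_\star.$$
Since $V\le27r$ and $b\mu\le1$, Minkowski's inequality and Lemma 5(a) also give
$$(\mathbb E'\Phi^2)^{1/2}\le e^{(V+r+b\mu)/2}\sqrt q\sum_{s=1}^n\|\Psi(s-u,G)\|_2\le Ce^{15r}\frac w{\sqrt q}.$$

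Apply the privacy inequality, with the datasets interchanged, to the events $\{\Phi>y\}$ and integrate over $y$. This yields
$$\mathbb E'\Phi\le e^{\varepsilon_{\rm skip}}\mathbb E\Phi+\int_0^\infty\min\Bigl\{\delta,\frac{\mathbb E'\Phi^2}{y^2}\Bigr\}\mathrm dy=e^{\varepsilon_{\rm skip}}\mathbb E\Phi+2\sqrt{\delta\,\mathbb E'\Phi^2}.$$
Combining these estimates and using $e^{15r}=e^{15}\delta^{-1/4}$, we obtain
$$e^{\varepsilon_{\rm skip}}-1\ge c\varepsilon_\star-C\delta^{1/4}q^{-1/2}.$$
Since $q\ge\varepsilon_\star$, the hypothesis on $\delta$ makes the second term at most half of the first. As $\varepsilon_\star\le1$, the claim follows. ∎

### C. Proof of Theorem 2, Part 2

Use the construction with $r=1$. If $qn<w$, omit the markers and keep only the signal. Let $\mathcal S$ consist of the markers of all reports and the counters at the cuts. Its joint law with the active hops is the same under both datasets. Put
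$$\pi_t=\Pr(S_t\in\mathcal U\mid\mathcal S),\qquad \Sigma=\mathbb E\sum_{t\le H}\pi_t^2.$$

**Lemma 6.** For all $\alpha>1$, we have $\mathscr D_\alpha(\mathcal O(\mathcal D')\|\mathcal O(\mathcal D))\ge\alpha\mu^2\Sigma/8$.

*Proof:* Condition on $\mathcal S$. The signal vector has law $Q=\mathcal N(0,I_H)$ under $\mathcal D$. Under $\mathcal D'$, its law $Q'$ is that of the same Gaussian vector plus an independent shift of mean $\bar b=(\mu/2)(\pi_t)_t$.

Let $g(y)=\langle\bar b,y\rangle$ and $v=\langle\bar b,\bar b\rangle$. Jensen's and Hölder's inequalities give
$$e^{(\alpha-1)v+(\alpha-1)^2v/2}\le\mathbb E_{Q'}e^{(\alpha-1)g}\le e^{\frac{\alpha-1}\alpha\mathscr D_\alpha(Q'\|Q)}\,e^{\alpha(\alpha-1)v/2}.$$
Thus $\mathscr D_\alpha(Q'\|Q)\ge\alpha v/2$. By Jensen's inequality, the unconditional divergence is at least the mean of the conditional ones. ∎

We now bound $\Sigma$ from below in three ways.

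*Segment lengths.* Consider a segment with $N$ hops, of which $K\ge1$ belong to $u$ and $h$ are active. By Jensen's inequality, we may condition on the counters alone. The resulting probabilities sum to $Kh/N$ over the $h$ reports of the segment. Their squares therefore sum to at least $K^2h/N^2$, which has mean $qK^2/N$. Since $N\le2Kn$,
$$\Sigma\ge\sum_{s\in\mathcal U}\frac q{2n_s}.\tag{9}$$

*Distance to a cut.* For $s\in\mathcal U$, let $I_s$ be the number of active hops among the $m_s$ hops between $s$ and its nearest cut. Given $\mathcal S$, the position of the report of hop $s$ and the value of $I_s$ determine each other. Hence
$$\Sigma\ge\sum_{s\in\mathcal U}\sum_i\mathbb E\bigl[\Pr(B_s=1,I_s=i\mid\mathcal S)^2\bigr]\ge q^2\sum_{s\in\mathcal U}\sum_i\Pr(I_s=i)^2.$$
By Chebyshev's inequality, $I_s$ has mass at least $3/4$ on at most $1+4\sqrt{pqm_s}$ integers. The Cauchy–Schwarz inequality gives
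$$\Sigma\ge cq^2\sum_{s\in\mathcal U}\phi(m_s).\tag{10}$$

*Markers.* We claim that
$$\Sigma\ge cq^2R/w\ge cq^2R\,\phi(M).\tag{11}$$
If $qn<w$, this follows from (9), so assume $qn\ge w$.

For linear losses, the extended view read backward is the extended view of the reversed ring. Reversing the ring before choosing the markers if necessary, we may assume that at least half of the hops $s\in\mathcal U$ satisfy $s\le(nR+1)/2$. For these hops, Markov's inequality and the hypothesis on $qnR$ give
$$\Pr(s+G_{L_*}>nR)\le\frac{2L_*}{qnR}\le\frac{c_0}2.$$
The scores $W_t$ are functions of $\mathcal S$. Thus (7) and Lemma 5(b) with $i=0$ yield
$$\mathbb E\sum_t\pi_tW_t=\mathbb E\sum_t\mathbf 1_{S_t\in\mathcal U}W_t\ge c_0qR/4.$$
Lemma 5(a) and $\Psi\le1$ yield
$$\mathbb E\sum_tW_t^2\le e^VqR\sum_{x\bmod n}\|\Psi(x,G)\|_2^2\le CRw.$$
The Cauchy–Schwarz inequality now proves (11).

Adding (9), (10), and (11) gives $\Sigma\ge c\Gamma$, and Lemma 6 completes the proof. ∎
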